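\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\SO}{\ensuremath{\mathsf{SO(3)}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}
\newtheorem{prop}{Proposition}

\title{\LARGE\bf A Short Proof of Exponential Stability for\\ Geometric Attitude Tracking on \SO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of T.~Lee on the attitude control of a fully actuated rigid body. The theorem states that, for all positive gains, his geometric controller on $\SO$ tracks a smooth command exponentially, provided that the initial attitude error is below $180^\circ$ and the initial angular velocity error satisfies an energy bound. Our Lyapunov function is built from the energy and the squared feedback moment. It has no constant to be tuned, and one differentiation expresses its derivative exactly as a sum of two nonpositive terms. A weighted version covers the stabilization of a fixed attitude without the inertia matrix, on the same region and with the same guaranteed rate.
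\end{abstract}

\section{Introduction}

Proportional-derivative feedback is a standard way to control the attitude of spacecraft and aerial vehicles~\cite{Wie,Wen}. Its analysis must respect the topology of the rotation group $\SO$, on which continuous feedback cannot make an attitude globally asymptotically stable~\cite{Bhat}. A stability theorem for such feedback therefore comes with a region of attraction.

Lee~\cite{Lee10} (see also~\cite{Lee12}) designed a tracking controller on $\SO$ whose restoring moment does not fade as the attitude error approaches $180^\circ$. His main theorem~\cite[Proposition~3]{Lee10} gives exponential stability for all positive gains. Its region of attraction consists of attitude errors below $180^\circ$, with angular velocity errors limited by an energy bound. He proved the same for a controller that does not use the inertia matrix, when the command is fixed~\cite[Proposition~4]{Lee10}.

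Two methods are commonly used for results of this kind. The first adds to the energy a small multiple of a product of the attitude and velocity errors~\cite{Kod,Wen}. The coefficient must be small enough to keep the function positive and also to make its derivative negative. In~\cite{Lee10}, this leads to three $2\times2$ matrices and three upper bounds on the coefficient, after a symbolic eigenvalue computation for the error kinematics. A small coefficient is still used in later work~\cite{Lee15,Nak}. The second method combines LaSalle's principle with linearization~\cite{Cha}. It rests on these two general theorems, and it needs a further argument to give an exponential bound that is uniform over the region of attraction.

In this paper, we prove both of Lee's results without a small coefficient, a matrix test, or either of these theorems. The main step is the identity \eqref{Vdot}, obtained by adding the squared feedback moment to the energy and subtracting the square of its proportional part. The controllers, the admissible gains, and the region of attraction are those of~\cite{Lee10}, and our constants are uniform over that region.

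Several ingredients are known. The energy argument for invariance is the one in~\cite{Lee10}. Spitzer and Michael~\cite{Spi} point out that Lee's error vector is the vector part of the error quaternion, whose kinematics is classical~\cite{Shu}. Using the squared right-hand side of an equation in a Lyapunov function goes back to Krasovskii~\cite{Kra}, and the square of a velocity plus a gradient appears in~\cite{Alv}. For a scalar inertia, our function is the analogue of a member of the two-parameter family used for the heavy ball equation in~\cite{Api}. What we add is the particular choice \eqref{V}, which works without tuning for every inertia matrix and all positive gains.

Section~II fixes the model. Section~III contains the proofs, and Section~IV evaluates the resulting rate for an example.

\section{Attitude Dynamics of a Rigid Body}

The attitude $R\in\SO$ and the body angular velocity $\Omega\in\RR^3$ of a fully actuated rigid body obey
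\begin{equation}
J\dot\Omega+\Omega\times J\Omega=u,\qquad \dot R=R\hat\Omega.\label{eom}
\end{equation}
Here $u\in\RR^3$ is the control moment, $\hat xy=x\times y$, and $\vee$ will denote the inverse of $x\mapsto\hat x$. The inertia matrix $J$ is symmetric and positive definite, with largest eigenvalue $\lambda$.

We use only elementary formulas for rotations~\cite{Shu}. Every $Q\in\SO$ satisfies $Q^T\hat xQ=(Q^Tx)^\wedge$. It is a rotation by an angle $\theta\in[0,\pi]$ about a unit vector $n$, and
\begin{equation}
\tr Q=1+2\cos\theta,\qquad (Q-Q^T)^\vee=2\sin\theta\,n.\label{rod}
\end{equation}
If vectors are regarded as pure quaternions, with product $xy=-x\cdot y+x\times y$, then for all $y\in\RR^3$,
\begin{equation}
Qy=qy\bar q,\qquad q=\cos\tfrac\theta2+\sin\tfrac\theta2\,n.\label{quat}
\end{equation}

\section{Stability of Geometric Tracking Control on \SO}

Let $R_d(t)\in\SO$ be a smooth command, with $\dot R_d=R_d\hat\Omega_d$, and put $Q=R_d^TR$.

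\subsection{Attitude Error Function}

The error variables of~\cite{Lee10} are
\begin{gather*}
\Psi=2-\sqrt{1+\tr Q},\qquad
e_R=\frac{(Q-Q^T)^\vee}{2\sqrt{1+\tr Q}},\\
e_\Omega=\Omega-Q^T\Omega_d .
\end{gather*}
They are smooth where $\Psi<2$. We write $q_0=1-\frac12\Psi$ and $z=(e_R,e_\Omega)\in\RR^6$.

\begin{prop}\label{p1}
If $\Psi<2$, then $0<q_0\le1$, the unit quaternion in \eqref{quat} is $q=q_0+e_R$, and
\begin{equation}
\|e_R\|^2\le\Psi\le2\|e_R\|^2.\label{quad}
\end{equation}
\end{prop}

\begin{proof}
By \eqref{rod}, $1+\tr Q=4\cos^2\frac\theta2$. Hence $q_0=\cos\frac\theta2\in(0,1]$ and $e_R=\sin\frac\theta2\,n$. Then $\|e_R\|^2=1-q_0^2=\frac12(1+q_0)\Psi$, which gives \eqref{quad}.
\end{proof}

\subsection{Attitude Error Dynamics}

\begin{prop}\label{p2}
While $\Psi<2$, we have $\dot Q=Q\hat e_\Omega$ and
\begin{gather}
\dot\Psi=e_R\cdot e_\Omega,\qquad
\dot e_R=\tfrac12(q_0e_\Omega+e_R\times e_\Omega),\label{kin}\\
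\dot e_\Omega=\dot\Omega+\hat\Omega Q^T\Omega_d-Q^T\dot\Omega_d.\label{eWdot}
\end{gather}
\end{prop}

\begin{proof}
The product rule gives $\dot Q=Q\hat\Omega-\hat\Omega_dQ=Q\hat e_\Omega$. It also gives \eqref{eWdot}, because $\hat\Omega_d\Omega_d=0$.

Since $q=q_0+e_R$ has unit length, $\xi=\bar q\dot q$ is a pure quaternion. Differentiating \eqref{quat} for fixed $y$,
\[
\dot Qy=q(\xi y-y\xi)\bar q=Q(2\xi\times y).
\]
Thus $2\xi=e_\Omega$, that is, $\dot q=\frac12qe_\Omega$. The scalar and vector parts of this equation are \eqref{kin}.
\end{proof}

\subsection{Attitude Tracking}

For gains $k_R,k_\Omega>0$, the feedback moment is $-v$, where
\[
v=k_Re_R+k_\Omega e_\Omega .
\]
The following is the main theorem of~\cite{Lee10}.

\begin{prop}\label{p3}
Let $k_R,k_\Omega>0$, and apply to \eqref{eom} the input
\begin{equation}
u=-v+\Omega\times J\Omega-J(\hat\Omega Q^T\Omega_d-Q^T\dot\Omega_d).\label{u}
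\end{equation}
There are constants $C,\alpha>0$, depending only on $J,k_R,k_\Omega$, such that every solution with
\begin{equation}
\Psi(0)<2,\qquad
\|e_\Omega(0)\|^2<\frac{2k_R}{\lambda}\,\bigl(2-\Psi(0)\bigr)\label{roa}
\end{equation}
exists for all $t\ge0$, keeps $\Psi<2$, and satisfies
\begin{equation}
\|z(t)\|^2\le Ce^{-\alpha t}\|z(0)\|^2.\label{exp}
\end{equation}
\end{prop}

\begin{proof}
By \eqref{eom}, \eqref{eWdot}, and \eqref{u}, the errors obey the autonomous system
\[
\dot Q=Q\hat e_\Omega,\qquad J\dot e_\Omega=-v .
\]
By \eqref{kin}, the energy $\W=\frac12e_\Omega\cdot Je_\Omega+k_R\Psi$ satisfies
\begin{equation}
\dot\W=-k_\Omega\|e_\Omega\|^2.\label{Wdot}
\end{equation}
Condition \eqref{roa} gives $\W(0)<2k_R$. So $(Q,e_\Omega)$ stays in the compact set $\{\W\le\W(0)\}$, on which $\Psi<2$, and the solution exists for all $t\ge0$.

Now define
\begin{align}
\V&=2k_R\W+\|v\|^2-k_R^2\|e_R\|^2\label{V}\\
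&=2k_R\W+2k_Rk_\Omega\,e_R\cdot e_\Omega+k_\Omega^2\|e_\Omega\|^2.\nonumber
\end{align}
Since $k_R\|e_R\|^2\le k_R\Psi\le\W$, the first line shows that
\begin{equation}
k_R\W\le\V\le2k_R\W+\|v\|^2.\label{Vb}
\end{equation}
We differentiate the second line, using \eqref{Wdot} and the relation $2\dot e_R\cdot e_\Omega=q_0\|e_\Omega\|^2$ from \eqref{kin}:
\begin{align}
\dot\V&=2k_R\dot\W+2k_Rk_\Omega\,\dot e_R\cdot e_\Omega+2k_\Omega\,v\cdot\dot e_\Omega\nonumber\\
&=-k_Rk_\Omega(2-q_0)\|e_\Omega\|^2-2k_\Omega\,v\cdot J^{-1}v.\label{Vdot}
\end{align}
As $q_0\le1$, it follows that
\begin{equation}
\dot\V\le-\frac{k_\Omega}{\lambda}\D,\qquad
\D=k_R\lambda\|e_\Omega\|^2+2\|v\|^2.\label{VD}
\end{equation}
The quadratic form $\D$ vanishes only at $z=0$, so it is positive definite. By \eqref{quad} and \eqref{Vb}, $\V$ lies between two positive constant multiples of $\|z\|^2$. Hence $\dot\V\le-\alpha\V$ for a constant $\alpha>0$, and \eqref{exp} follows.
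\end{proof}

\subsection{Attitude Stabilization Without the Inertia Matrix}

For a fixed command, the terms of \eqref{u} that contain $J$ may be dropped. The gyroscopic moment then remains in the dynamics, and we handle it by weighting the two squares in \eqref{V} with $J/\lambda$.

\begin{prop}\label{p4}
If $R_d$ is constant, Proposition~\ref{p3} also holds with \eqref{u} replaced by $u=-v$.
\end{prop}

\begin{proof}
Here $e_\Omega=\Omega$ and $J\dot\Omega=-v-\Omega\times J\Omega$. The last term is orthogonal to $\Omega$, so \eqref{Wdot} and its consequences are unchanged. Define
\begin{align*}
\V'&=2k_R\W+\frac1\lambda\bigl(v\cdot Jv-k_R^2\,e_R\cdot Je_R\bigr)\\
&=2k_R\W+\frac{k_\Omega}{\lambda}(2k_Re_R+k_\Omega\Omega)\cdot J\Omega .
\end{align*}
The eigenvalues of $J/\lambda$ lie in $(0,1]$, so $\V'$ satisfies \eqref{Vb}. We have $v\cdot J\dot\Omega=-\|v\|^2-k_R(e_R\times\Omega)\cdot J\Omega$. Together with \eqref{kin}, this gives
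\begin{align*}
\dot\V'&=2k_R\dot\W+\frac{2k_\Omega}{\lambda}\bigl(k_R\,\dot e_R\cdot J\Omega+v\cdot J\dot\Omega\bigr)\\
&=-2k_Rk_\Omega\|\Omega\|^2-\frac{2k_\Omega}{\lambda}\|v\|^2\\
&\quad+\frac{k_Rk_\Omega}{\lambda}(q_0\Omega-e_R\times\Omega)\cdot J\Omega .
\end{align*}
The vectors $q_0\Omega$ and $e_R\times\Omega$ are orthogonal, and $q_0^2+\|e_R\|^2=1$. Thus $\|q_0\Omega-e_R\times\Omega\|\le\|\Omega\|$, and the last term is at most $k_Rk_\Omega\|\Omega\|^2$. So $\V'$ satisfies \eqref{VD} as well, and \eqref{exp} follows as before.
\end{proof}

\subsection{Properties}

A comparison with~\cite{Lee10} explains why no tuning is needed. The function used there is $\W+c_2\,e_R\cdot e_\Omega$. It is indefinite for large $c_2$, and its derivative contains $-c_2\,e_R\cdot J^{-1}v$, which has no sign. Our $\V/(2k_R)$ is that function with $c_2=k_\Omega$, plus the single term $k_\Omega^2\|e_\Omega\|^2/(2k_R)$. This term removes both difficulties. In the function, it absorbs the product $e_R\cdot e_\Omega$ into the square $\|v\|^2$. In the derivative, it completes $k_Re_R\cdot J^{-1}v$ to $v\cdot J^{-1}v$.

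The proof also gives an explicit rate. Put $\mu=k_\Omega^2/(k_R\lambda)$. By the Cauchy--Schwarz inequality,
\[
k_R^2\|e_R\|^2=\|v-k_\Omega e_\Omega\|^2\le(\tfrac12+\mu)\D .
\]
Then \eqref{quad} and \eqref{Vb} give
\[
\V\le\D+4k_R^2\|e_R\|^2\le4(1+\mu)\D,
\]
and the same holds for $\V'$. By \eqref{VD}, Propositions~\ref{p3} and~\ref{p4} both hold with
\begin{equation}
\alpha=\frac{k_Rk_\Omega}{4(k_R\lambda+k_\Omega^2)}.\label{rate}
\end{equation}
This rate does not involve the smallest eigenvalue of $J$, and it does not deteriorate as $\Psi(0)$ approaches $2$.

\section{Numerical Example}

Take the data of~\cite{Lee10}, namely $J=\mathrm{diag}[3,2,1]$, $k_R=12$, and $k_\Omega=8.4$, in SI units. Formula \eqref{rate} gives $\alpha\approx0.236\,\mathrm{s}^{-1}$ for both controllers.

The corresponding rate for tracking in~\cite[Eq.~(26)]{Lee10} is $\lambda_{\min}(W_2)/\lambda_{\max}(W_{12})$, where the symmetric matrix $W_{12}$ has a diagonal entry equal to $24$, and
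\[
W_2=\begin{bmatrix}4c_2&-4.2c_2\\-4.2c_2&8.4-0.5c_2\end{bmatrix}.
\]
The Rayleigh quotient of $W_2$ at $(2,1)$ is $(8.4-1.3c_2)/5<1.68$. That rate is therefore below $0.07\,\mathrm{s}^{-1}$ for every $c_2>0$. In this example, the shorter proof improves the guaranteed rate by a factor of more than three.

\section{Conclusion}

We have reproved the exponential stability of Lee's two attitude controllers, for all positive gains and on the whole of his estimated region of attraction. The energy keeps the attitude error below $180^\circ$. Adding the squared feedback moment, less the square of its proportional part, then yields a strict Lyapunov function with no constant to choose.

\begin{thebibliography}{99}

\bibitem{Wie} B.~Wie, H.~Weiss, and A.~Arapostathis, ``Quaternion feedback regulator for spacecraft eigenaxis rotations,'' \emph{Journal of Guidance, Control, and Dynamics}, vol.~12, no.~3, pp.~375--380, 1989.

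\bibitem{Wen} J.~T.-Y. Wen and K.~Kreutz-Delgado, ``The attitude control problem,'' \emph{IEEE Transactions on Automatic Control}, vol.~36, no.~10, pp.~1148--1162, 1991.

\bibitem{Bhat} S.~Bhat and D.~Bernstein, ``A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon,'' \emph{Systems \& Control Letters}, vol.~39, no.~1, 2000.

\bibitem{Lee10} T.~Lee, ``Geometric tracking control of the attitude dynamics of a rigid body on SO(3),'' arXiv:1010.1725, 2010.

\bibitem{Lee12} T.~Lee, ``Exponential stability of an attitude tracking control system on SO(3) for large-angle rotational maneuvers,'' \emph{Systems \& Control Letters}, vol.~61, no.~1, pp.~231--237, 2012.

\bibitem{Kod} D.~E. Koditschek, ``Application of a new Lyapunov function to global adaptive attitude tracking,'' in \emph{Proceedings of the IEEE Conference on Decision and Control}, 1988.

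\bibitem{Lee15} T.~Lee, ``Global exponential attitude tracking controls on SO(3),'' arXiv:1209.2926.

\bibitem{Nak} S.~Nakano, M.~Suzuki, M.~Ohashi, N.~Chikami, and S.~Otabe, ``Periodic event-triggered explicit reference governor for constrained attitude control on SO(3),'' arXiv:2604.04041, 2026.

\bibitem{Cha} N.~Chaturvedi, A.~Sanyal, and N.~H. McClamroch, ``Rigid-body attitude control,'' \emph{IEEE Control Systems Magazine}, vol.~31, no.~3, pp.~30--51, 2011.

\bibitem{Spi} A.~Spitzer and N.~Michael, ``Rotational error metrics for quadrotor control,'' arXiv:2011.11909, 2020.

\bibitem{Shu} M.~Shuster, ``A survey of attitude representations,'' \emph{Journal of the Astronautical Sciences}, vol.~41, pp.~439--517, 1993.

\bibitem{Kra} N.~N. Krasovskii, \emph{Stability of Motion}. Stanford University Press, 1963.

\bibitem{Alv} F.~Alvarez, H.~Attouch, J.~Bolte, and P.~Redont, ``A second-order gradient-like dissipative dynamical system with Hessian-driven damping,'' \emph{Journal de Math\'ematiques Pures et Appliqu\'ees}, vol.~81, pp.~747--779, 2002.

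\bibitem{Api} V.~Apidopoulos, N.~Ginatta, and S.~Villa, ``Convergence rates for the heavy-ball continuous dynamics for non-convex optimization, under Polyak--{\L}ojasiewicz condition,'' arXiv:2107.10123, 2021.

\end{thebibliography}

\end{document}
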